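# Variance-Reduced Sampling from a Cold Start at the Cost of Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average of $n$ smooth convex functions on $\mathbb R^d$ with condition number $\kappa$ can be minimized with $\tilde O(n+\sqrt{n\kappa})$ component queries. The best known variance-reduced sampler for its Gibbs distribution needs $\tilde O(n+\kappa\sqrt{nd})$. We close this gap for tall data. If $n\ge d^3$, then $\tilde O(n+\sqrt{n\kappa})$ queries give a sample, with no warm start and with polylogarithmic dependence on the accuracy. A lower bound shows that this rate is optimal. The result extends to weakly convex components under a log-Sobolev inequality.

## I. Introduction

We consider sampling from $\pi\propto e^{-f}$ on $\mathbb R^d$, where $f$ is an empirical risk:

$$f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

One *query* returns $f_i(x)$ and $\nabla f_i(x)$ for one $i$ and one $x$.

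Huang and Becker [1] add Langevin noise to a variance-reduced gradient method, aiming to explore the whole landscape at roughly the price of a variance-reduced optimizer. We ask whether that price can really be attained. We show that it can, for convex components and tall data, even when exploration means sampling $\pi$ to high accuracy.

### A. Prior art

*a) Langevin dynamics (LD) and sampling.* With full gradients, a strongly log-concave target can be sampled to high accuracy in $\tilde O(\kappa^{2/3}d^{1/3})$ steps [2], or $\tilde O(\sqrt\kappa\,d^{1/4})$ steps from a warm start [3, 4]. The dependence on $d$ can be made subpolynomial [5, 6], but not polylogarithmic, even for $n=1$ and $\kappa=2$ [7]. So sampling can match optimization up to logarithms only under some relation between $n$ and $d$.

*b) LD and optimization.* Stochastic gradient LD [8] is analyzed as a nonconvex optimizer in [1, 9]. For convex components, accelerated variance reduction minimizes (1) with $\tilde O(n+\sqrt{n\kappa})$ queries [10, 11]. This is optimal in high dimension [12].

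*c) Variance reduction (VR) and LD.* The best known high-accuracy bound using VR is $\tilde O(n+\kappa\sqrt{nd})$ [13, 14]. Determining the optimal finite-sum complexity is posed as an open problem in [14].

*d) Contributions.*

- We attain the optimization rate from a cold start when $n\ge d^3$ (Theorem 1). At $\kappa=n$, this reduces the number of passes over the data from $\sqrt{nd}$ in [13, 14] to a polylogarithm.
- We prove a matching lower bound (Theorem 2) and a nonconvex extension (Corollary 3).

| Method | Needs warm start | Queries, up to logarithms |
|---|---|---|
| [13, 14] | no | $n+\kappa\sqrt{nd}$ |
| [2] | no | $n\kappa^{2/3}d^{1/3}$ |
| [3, 4] | yes | $n\sqrt\kappa\,d^{1/4}$ |
| [6] | no | $n\kappa(d\kappa/\varepsilon)^{o(1)}$ |
| This work, $n\ge d^3$ | no | $n+\sqrt{n\kappa}$ |

Several ideas come from earlier work: one auxiliary variable per factor [15], subsampling with control variates in a jump process [16], small velocity jumps [17], learning the important components from trial points [18], and testing kinetic dynamics against an optimal transport map [19]. The proof also relies on one deep recent result, the log-Sobolev theorem of the preprint [20], stated in Section III-B.

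*e) Notation.* We write $k(\rho)=\mathrm{KL}(\rho\|\pi)$, and $W_2$ is the quadratic Wasserstein distance. The letters $c,C$ denote positive universal constants. The accuracy is $\varepsilon\in(0,1/2)$, and $\ell=\log(3nd\kappa/\varepsilon)$.

## II. Algorithm and main results

**Assumption 1.** Each $f_i$ is convex with $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex. Put $\kappa=L/\mu$.

Rescale $x$ so that each $g_i=f_i/n$ has $1$-Lipschitz gradient. Then $V=f-\min f$ is $T^{-2}$-strongly convex, where $T=\max\{1,\sqrt{\kappa/n}\}$. Fix a point $\hat x$ with $|\nabla V(\hat x)|\le1/T$ and set

$$G_i(x)=g_i(x)-g_i(\hat x)-\langle\nabla g_i(\hat x),x-\hat x\rangle\ge0 .$$

Each component gets a weight $r_i\ge1$, a moving scalar $z_i$ that tracks $G_i/r_i$, and a stored estimate $y_i$ of the tracking error. Write $q=(x,z)\in\mathbb R^{d+n}$ and

$$e_i=G_i(x)-r_iz_i,\qquad m_i=e_i-y_i .$$

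Let $\delta=c_*/\ell$ for a small universal $c_*$. Let $h$ be the even $C^1$ function equal to $\delta^4t^2/2$ for $|t|\le\delta^{-3}$ and affine, with slope $\pm\delta$, beyond. With $\theta\sim\mathrm{Exp}(1)$, define

$$\psi(t)=-\log\mathbb E e^{-h(t+\theta)},\qquad \omega(t)=\delta^2\sqrt{1+t^2},\qquad \mathrm{cl}(s)=\delta^3\log\frac{\cosh\frac{s+\delta^2}{2\delta^3}}{\cosh\frac{s-\delta^2}{2\delta^3}} .$$

The last function is a smooth clipping of $s$ to $[-\delta^2,\delta^2]$. With a velocity $v\in\mathbb R^{d+n}$, the lifted target is

$$\Pi\propto\exp\Big(-U(q)-\sum_i\omega(m_i)-\tfrac12|v|^2\Big),\qquad U(q)=V(x)+\sum_i\psi(e_i).$$

Under $\Pi$, the variables $x,e_i,m_i,v$ are independent and $x\sim\pi$. Finally, set

$$a_i=\big(1+\psi'(e_i)+\omega'(m_i)\big)\nabla_qe_i,\qquad \Lambda_i=\delta^{-5}\sqrt{r_i^2+|r_iz_i+y_i|},\qquad s_i=\frac{\langle a_i,v\rangle}{\Lambda_i}.$$

**Algorithm 1: one round $\mathsf M_r$, started at $x$.**

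1. Draw $(z,y,v)$ from $\Pi(\cdot\mid x)$.
2. Draw $\tau$ with density $w(t)=3(1-t/\bar T)^2/\bar T$ on $[0,\bar T]$, where $\bar T=T/\delta^2$.
3. Until time $\tau$, follow $\dot q=v$, $\dot v=-(\nabla V(\hat x),r)$, with two kinds of jumps for each $i$:
   - *Kick.* At rate $\Lambda_i(1+\mathrm{cl}(s_i))$, draw $\theta\sim\mathrm{Exp}(1)$ and set $v\leftarrow v-\theta a_i/\Lambda_i$.
   - *Refresh.* At rate $1$, redraw $y_i$ from $\Pi(\cdot\mid q)$.
4. Return $x$.

The round is simulated exactly. Kicks are proposed at rate $2\Lambda_i$, which is known without querying, and accepted with probability $(1+\mathrm{cl}(s_i))/2$. Each proposal or refresh costs one query.

**Algorithm 2: the sampler.** Let $J=\lceil C\ell\rceil$.

1. Find $\hat x$ by the method of [11], checking the gradient condition with a full pass. Put $\rho_0=N(\hat x,I/n)$ and $r^{(0)}\equiv1$.
2. For $j=1,\dots,J$:
   - Draw $J$ fresh independent samples from $\rho_j=\rho_0\mathsf M_{r^{(0)}}\cdots\mathsf M_{r^{(j-1)}}$.
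   - Let $\hat G_i$ be the largest value of $G_i$ among them, capped at $e^{5\ell}/\delta$.
   - Set $r_i^{(j)}=\big(1+d\hat G_i/T^2+d\hat G_i^{1/2}/T\big)^{1/2}$.
3. Apply $J^2$ rounds of $\mathsf M_{r^{(J)}}$ to a fresh draw from $\rho_0$ and return the result.

### A. Convergence from a cold start

**Theorem 1.** Under Assumption 1, the output of Algorithm 2 is within $\varepsilon$ of $\pi$ in total variation. The expected number of queries is

$$\tilde O\Big(n+\sqrt{(n+d)\kappa}+d\sqrt n+n^{1/2}(n+\kappa)^{1/4}d^{3/4}\Big).$$

If $d\le n$ and $d^3\le n+\kappa$, and in particular if $n\ge d^3$, this is

$$\tilde O\big(n+\sqrt{n\kappa}\big).$$

Here $\tilde O$ hides a power of $\ell$ and one logarithm of the optimality gap at the point given to the optimizer.

### B. Optimality

**Theorem 2.** Let $n\ge2$ and $C(\kappa/n)^{3/2}\log n\le d\le n$. Any randomized algorithm that achieves total variation error $1/4$ under Assumption 1 needs $\Omega(n+\sqrt{n\kappa})$ expected queries on some instance. The initial optimality gap of that instance is polynomial in $n$ and $d$.

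### C. Nonconvex objectives

**Corollary 3.** Let $n\ge d^3$ and $0<\alpha\le\sigma\le L$. Suppose each $f_i$ has $L$-Lipschitz gradient, each $f_i+\frac\sigma2|x|^2$ is convex, and $\pi$ satisfies a log-Sobolev inequality with constant $\alpha$. From an initial law of relative entropy $k_0$, one can sample to accuracy $\varepsilon$ with

$$\tilde O\big((n\sigma+\sqrt{nL\sigma})/\alpha\big)$$

expected queries. The dependence on $k_0$ is polylogarithmic.

## III. Proof Sketch

Throughout, $1\le r_i\le e^{4\ell}/\delta$. Starting laws of rounds have finite relative entropy and finite moments of all orders.

### A. Entropy control

Subsampling injects noise, and the velocity-dependent kick rate supplies the friction that balances it. Both act along $\nabla e_i$, so they do not resist motion in which $r_iz_i$ follows $G_i$.

The process does not preserve $\Pi$ exactly. It does, however, produce almost no relative entropy, even far from equilibrium. Put

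$$\beta_i=\omega'(m_i)+\mathrm{cl}(s_i)\big(1+\psi'(e_i)+\omega'(m_i)\big),\qquad|\beta_i|\le3\delta^2 .$$

**Lemma 4 (Entropy).** Start a round from $\rho$, and let $P_t$ be the law of the state at time $t\le\bar T$. For measurable functions $\chi_i(q)$ with $|\chi_i|\le\delta^{-2}$,

$$\mathrm{KL}(P_t\|\Pi)+\mathbb E\int_0^t\sum_i\big(\beta_i\chi_i-2\delta^4\chi_i^2\big)\le K:=k(\rho)+\delta e^{-10\ell}(1+k(\rho)).$$

The round makes at most $C\delta^{-8}T\big(\sum_ir_i+\sqrt{n(d+k(\rho))}\big)$ expected queries.

### B. Transport of component values

The variables $z_i$ add inertia. We therefore need to transport the values $G_i(x)$ along with $x$. Fix a small universal $p>0$, and put

$$R_i=Tr_i,\qquad H_i(t)=\min\{t^2/R_i^2,|t|\},\qquad Q_i(\rho)=\inf\{t:\rho(G_i>t)\le p\}.$$

**Definition 1.** For $F\ge1$, the weights are *$F$-calibrated* if $\sum_iH_i(Q_i(\rho))\le C_0k(\rho)+F$ for every law $\rho$. The universal constant $C_0$ is fixed in Lemma 7.

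Lift $x\sim\rho$ to $(x,Z)$, where $Z_i=G_i(x)+\theta_i$ with independent $\theta_i\sim\mathrm{Exp}(1)$. Define

$$\mathcal W(\rho,\rho')=\inf\mathbb E\Big[|x-x'|^2/T^2+\sum_iH_i(Z_i-Z_i')\Big],$$

the infimum being over couplings of the two lifts.

**Lemma 5 (Transport).** If the weights are $F$-calibrated, then $\mathcal W(\rho,\rho')\le C\ell\,(k(\rho)+k(\rho')+F)$.

Only quantiles enter the hypothesis. A rarely active component cannot be detected in a few passes over the data, and the lemma shows that it need not be. The proof uses the following result.

**External theorem** ([20], with [21]). Let $P$ be a log-concave law with a Lebesgue density, such that $\log\mathbb E_Pe^{\langle b,X-\mathbb EX\rangle}\le A|b|^2/2$ for all $b$. Then $\mathrm{Ent}_P(\phi^2)\le CA\,\mathbb E_P|\nabla\phi|^2$ for smooth compactly supported $\phi$. Consequently $W_2^2(P',P)\le CA\,\mathrm{KL}(P'\|P)$ for all $P'$.

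### C. Contraction and learning the weights

Write $D_i(x^*,x)=g_i(x^*)-g_i(x)-\langle\nabla g_i(x),x^*-x\rangle$. Below, $\eta=C\delta\ell=Cc_*$ is a constant that we can make as small as needed.

**Lemma 6 (One round).** Let $r$ be $F$-calibrated and $\rho^+=\rho\mathsf M_r$. Then

$$k(\rho^+)\le\tfrac{73}{74}k(\rho)+\eta F .$$

For every $\rho'$, there is also a coupling of $x\sim\rho^+$ and $x^*\sim\rho'$ with

$$\mathbb E\sum_iD_i(x^*,x)\le6k(\rho')+73k(\rho)+2\eta F .$$

**Lemma 7 (Recalibration).** In the same setting, suppose $\rho^+(G_i>\hat G_i)\le p/3$ for all $i$. Then the weights computed from $\hat G$ are $C_0(1+k(\rho)+\eta F)$-calibrated.

Thus better weights give better samples, and better samples give better weights. After $O(\ell)$ stages, $F$ is a universal constant.

## IV. Conclusion

For tall convex finite sums, high-accuracy sampling from a cold start costs no more queries than accelerated optimization, up to logarithms. We have not optimized the logarithmic factors. We also do not know whether the condition $n\ge d^3$ can be weakened to $n\ge d$.

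## Supplementary Material

Constants are chosen in this order: $p$, then $C_0$, then the remaining large constants, and finally $c_*$. We repeatedly use the *entropy inequality*

$$\mathbb E_{P'}\phi\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^\phi .$$

Optimal maps between densities are gradients of convex functions, and they satisfy the change-of-variables formula almost everywhere with the Alexandrov Hessian [22].

Smoothness gives $|\nabla G_i|^2\le2G_i$. Strong convexity gives $|x-\hat x|^2\le2T^2\sum G_i$, and hence $\sum G_i\le2V+2$. Dilating by $2$ about the minimizer shows that $\mathbb E_\pi e^{V/2}\le2^d$. Therefore

$$\mathbb E_\rho\sum_iG_i\le5(d+k(\rho)),\qquad\sum_iQ_i(\rho)\le5(d+k(\rho))/p.\tag{2}$$

The function $\psi$ is convex by Prékopa's theorem, and $|\psi'|\le\delta$. Moreover $\psi''=\tilde{\mathbb E}h''-\widetilde{\mathrm{Var}}\,h'$, computed under the density of $\theta$ proportional to $e^{-\theta-h(t+\theta)}$. That density has logarithmic slope within $\delta$ of $-1$, so

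$$\psi''(t)\ge\delta^4/2\quad\text{for }|t|\le t_0:=\delta^{-3}/2.\tag{3}$$

Under $\Pi$, each $e_i$ has the law of $\zeta-\theta$, where $\zeta$ has density proportional to $e^{-h}$. Its tail beyond any $t\ge t_0$ is at most $Ce^{-c\delta t}$. The entropy inequality gives, for every law $P$ of $q$,

$$\mathbb E_P\sum_i|e_i|\mathbf 1\{|e_i|>t_0\}\le C\delta^{-1}\big(\mathrm{KL}(P\|\Pi^q)+1\big),\tag{4}$$

where $\Pi^q\propto e^{-U}$ is the $q$-marginal of $\Pi$.

### A. Proof of the entropy property

*Proof of Lemma 4.* Let $N=1+|q|+|v|+|y|^{1/2}$. We have $\Lambda_i\ge1$, and $a_i$ grows at most linearly in $q$. So for each integer $j\ge1$, the generator applied to $N^j$ is at most a multiple of $N^j$. The process is therefore nonexplosive and has all moments on $[0,\bar T]$.

**Step 1: a general inequality.** Write $\Pi\propto e^{-\mathcal H}$. The flow preserves volume, and along it $\dot{\mathcal H}=\sum_i\Lambda_is_i$.

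To each jump type $j$, with rate $\lambda_j$, attach a score $\phi_j(X^-,X^+)$ depending on the states before and after the jump. Let $\hat\lambda_j\Pi$ be the measure of $X^+$ when $X^-\sim\Pi$ and the jump has weight $\lambda_je^{\phi_j}$. Set

$$Y_t=\sum_{\text{jumps}}\phi_j-\int_0^t\Big(\dot{\mathcal H}+\sum_j(\hat\lambda_j-\lambda_j)\Big).$$

Start from $\Pi$ and weight paths by $e^{Y_t}$. We claim that the resulting measure of $X_t$ has density at most $1$ relative to $\Pi$.

Between jumps, this relative density is multiplied by $e^{-\int\hat\lambda}$, where $\hat\lambda=\sum_j\hat\lambda_j$. Suppose the claim holds for paths with at most $l$ jumps. Decompose at the last jump and integrate along the final flow line. For paths with at most $l+1$ jumps, the density is at most

$$e^{-\int_0^t\hat\lambda}+\int_0^t\hat\lambda(s)e^{-\int_s^t\hat\lambda}ds=1.$$

This proves the claim.

The actual path law has relative entropy $k(\rho)$ with respect to the one started from $\Pi$. Apply the entropy inequality to $Y_t+g(X_t)$ and take the supremum over bounded $g$. With $\bar\phi_j=\mathbb E[\phi_j\mid X^-]$, this gives

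$$\mathrm{KL}(P_t\|\Pi)\le k(\rho)+\mathbb E\int_0^t\Big[\sum_i\Lambda_is_i+\sum_j(\hat\lambda_j-\lambda_j-\lambda_j\bar\phi_j)\Big].\tag{5}$$

**Step 2: kicks.** Drop the index $i$. Put $\gamma=|a|^2/\Lambda^2$ and $\xi(s)=s-\mathrm{cl}(s)$. A kick sends $s$ to $s-\theta\gamma$. Choose

$$\phi=\int_0^\theta\xi(s-t\gamma)\,dt+\tilde\chi,\qquad\tilde\chi=(1+\psi'+\omega')\chi/\Lambda .$$

For a post-jump value $s$, let $b(t)=1+\mathrm{cl}(s+t\gamma)$. The ratio of the Gaussian densities before and after the jump is $\exp(-\int_0^\theta(s+t\gamma)dt)$. Hence

$$\hat\lambda=\Lambda e^{\tilde\chi}\int_0^\infty b(\theta)e^{-\int_0^\theta b}\,d\theta=\Lambda e^{\tilde\chi}.$$

Also $\bar\phi=\xi(s)-\gamma\mathbb E\xi'(s-\theta\gamma)+\tilde\chi$. Since $|\tilde\chi|\le1$, this kick and the term $\Lambda s$ together contribute to (5) at most

$$\Lambda\Xi-\mathrm{cl}(s)(1+\psi'+\omega')\chi+2\delta^5\chi^2,\qquad \Xi=-\mathrm{cl}(s)\xi(s)+2\gamma\,\mathbb E\xi'(s-\theta\gamma).$$

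Here

$$\xi'(s)=\big(1+e^{(\delta^2-s)/\delta^3}\big)^{-1}+\big(1+e^{(\delta^2+s)/\delta^3}\big)^{-1}.$$

Thus $0<\xi'<1$, $|\xi''|\le\delta^{-3}\xi'$ and $\mathrm{cl}\cdot\xi\ge0$. Since $G=rz+y+m$, we also have $|a|^2\le4(\delta^{10}\Lambda^2+|m|)$. There are two cases.

- *Case $|m|\le\delta^7\Lambda^2$.* Then $\gamma\le8\delta^7$, so $\Xi\le-\mathrm{cl}\cdot\xi+32\delta^7\xi'$. For $|s|\ge\delta^2/2$ we have $|\mathrm{cl}|\ge\delta^2/4$ and $|\xi|\ge\delta^3\xi'/2$, so $\Xi\le0$. For smaller $|s|$ we have $\xi'\le2e^{-1/(2\delta)}$, so $\Xi\le e^{-1/(2\delta)}$.
- *Case $|m|>\delta^7\Lambda^2$.* Then $|m|>\delta^{-3}$, and $\Lambda\Xi\le2|a|^2/\Lambda\le16\delta^5|m|$.

**Step 3: refreshes.** Use the pre-jump value of $m$ in the score

$$\phi=\tfrac12\delta^2|m|\mathbf 1\{|m|>\delta^{-3}\}+\chi\omega'(m).$$

Under $\Pi$, $\omega'(m)$ is centered, and $|\chi\omega'|\le1$. Hence $\hat\lambda\le1+\delta^4\chi^2+Ce^{-1/(2\delta)}$. The contribution to (5) is $\hat\lambda-1-\phi$, and the first term of $\phi$ absorbs the second case of Step 2.

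Summing over $i$, the left side of the lemma is at most $k(\rho)+Ce^{-1/(2\delta)}\mathbb E\int_0^t\sum\Lambda_i$.

The entropy inequality gives $\mathbb E\sum|m_i|\le C\delta^{-2}(n+\mathrm{KL}(P_t\|\Pi))$. With (2) and Cauchy–Schwarz,

$$\mathbb E\sum_i\Lambda_i\le C\delta^{-6}\Big(\sum_ir_i+\sqrt{n\big(d+\mathrm{KL}(P_t\|\Pi)\big)}\Big).$$

Apply Grönwall's inequality with $\chi=0$ and substitute back. For small $c_*$, the factor $e^{-1/(2\delta)}$ dominates all fixed powers of $e^\ell/\delta$. This proves the entropy bound. The round costs $n+\mathbb E\int_0^\tau\sum_i(2\Lambda_i+1)$ queries, which gives the query bound. ∎

### B. Proof of the transport property

We first allow an additive defect in the external theorem.

**Lemma 8.** Let $P$ be log-concave with a density, and let $A,F>0$. Suppose $|\mathbb E_{P'}X-\mathbb E_PX|^2\le A(\mathrm{KL}(P'\|P)+F)$ for all $P'$. Then $W_2^2(P',P)\le CA(\mathrm{KL}(P'\|P)+F)$ for all $P'$.

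*Proof.* Center $P$ and let $\mathcal L(b)=\log\mathbb E_Pe^{\langle b,X\rangle}$. The Gibbs variational formula gives $\mathcal L(b)\le A|b|^2/4+F$.

Let $b$ maximize $\mathcal L(b)-A|b|^2/2$. Comparison with $b=0$ gives $A|b|^2\le4F$. Maximality also gives, for all $b'$,

$$\mathcal L(b+b')-\mathcal L(b)-\langle\nabla\mathcal L(b),b'\rangle\le A|b'|^2/2 .$$

So the external theorem applies to the tilt $P_b\propto e^{\langle b,X\rangle}P$. Moreover,

$$\mathrm{KL}(P'\|P_b)=\mathrm{KL}(P'\|P)-\langle b,\mathbb E_{P'}X\rangle+\mathcal L(b)\le C(\mathrm{KL}(P'\|P)+F).$$

Transport both $P'$ and $P$ to $P_b$. ∎

*Proof of Lemma 5.* Since $H_i(s+t)\le4H_i(s)+4H_i(t)$, gluing couplings reduces the claim to $\rho'=\pi$.

For any index set $I$, the function $V-\sum_IG_i$ is convex. The lift $(x,Z_I)$ of $\pi$ is therefore log-concave, since its density is proportional to

$$e^{-V+\sum_IG_i-\sum_IZ_i}\,\mathbf 1\{Z_i\ge G_i(x),\ i\in I\}.$$

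In particular each $Z_i$ is log-concave, and Borell's lemma gives

$$\pi(G_i>t)\le Ce^{-ct/(1+Q_i(\pi))}.\tag{6}$$

Put $M=C\ell$, $b_i=MR_i^2$ and $B=\{i:Q_i(\pi)>R_i^2\}$. Calibration gives $\sum_BQ_i(\pi)\le F$.

**Step 1: truncation.** Fix $I$ disjoint from $B$, and let $\Omega=\{G_i\le b_i,\ i\in I\}$. For $x\in\Omega$, let the kernel $\mathsf K$ draw $Z_I$ as in the lift, conditioned on $Z_i\le2b_i$. Let

$$\tilde\pi\propto\pi\mathbf 1_\Omega\prod_{i\in I}(1-e^{G_i-2b_i}).$$

Then $\tilde\pi\mathsf K$ is the lift of $\pi$ restricted to a convex set, so it is log-concave. By (6), $\mathrm{TV}(\tilde\pi,\pi)\le Cne^{-cM}$, and $\pi/2\le\tilde\pi\le2\pi$ on $\Omega$. The law $\tilde\pi$ is $T^{-2}$-strongly log-concave.

Measure distances by $|x|^2/T^2+\sum_IZ_i^2/R_i^2$. Let $A$ be the least constant for which $\tilde\pi\mathsf K$ satisfies the hypothesis of Lemma 8. It is finite because $Z_I$ is bounded. Steps 2–4 show that $A\le CM$.

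**Step 2: derivatives of the optimal map.** Take $\rho$ supported in $\Omega$, with $k=\mathrm{KL}(\rho\|\tilde\pi)<\infty$. Let $S$ be the optimal map from the $Z_I$-marginal of $\tilde\pi\mathsf K$ to that of $\rho\mathsf K$, and put $u=S-\mathrm{id}$. The source has a positive density $e^{-\Phi}$ on the open box $\prod_I(0,2b_i)$, with $\Phi$ convex.

Let $\varphi$ denote the conditional density on a line in direction $i$. On almost every such line, $S_i$ is nondecreasing. Define

$$\eta_i=\mathbb E\int\varphi\,\big(dS_i-dz-\log(\partial_iS_i)\,dz\big)\ge0 .$$

Following the transport argument of [23], we show that

$$\sum_I\eta_i\le k.\tag{7}$$

Change of variables, convexity and Hadamard's determinant inequality give

$$k\ge\mathbb E[\Phi(S)-\Phi-\log\det\nabla S]\ge\sum_I\mathbb E[u_i\partial_i\Phi-\log\partial_iS_i].$$

Now integrate by parts on each line. The boundary terms are nonnegative because $u_i(0)\ge0\ge u_i(2b_i)$. This proves (7).

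**Step 3: the wall at zero.** Fix $i\in I$, and put $Q=\max\{Q_i(\rho),Q_i(\tilde\pi)\}$. We claim that

$$|\mathbb Eu_i|\le C_p(Q+\sqrt{\eta_i})+\sqrt{14p\,\mathbb Eu_i^2},\tag{8}$$

where $C_p$ depends only on $p$. Take any $t>(Q+\sqrt{\eta_i})/p^2$. By Cauchy–Schwarz, it suffices to show that $|u_i|\le C_pt$ with probability at least $1-14p$.

If $t\ge p$, this holds because $Z_i$ and $S_i$ are both at most $Q+\log(2/p)$ with probability at least $1-4p$.

Suppose $t<p$. Given $x$, the density of $Z_i$ on $[G_i,2b_i]$ lies between $e^{-(z-G_i)}$ and $(1+p)e^{-(z-G_i)}$. In particular $\varphi\le1+p$. Let $\mathfrak a=\Pr(S_i\le t\mid Z_{-i})$. The law of $S_i$ gives

$$(1-2p)t\le(1-p)(1-e^{-(t-Q)})\le\mathbb E\mathfrak a\le(1+p)t .$$

Since $S_i$ is monotone and nonnegative, $\int_{\{S_i\le t\}}\varphi\,\partial_iS_i\,dz\le(1+p)t$. Using $(1-s)_+^2\le2(s-1-\log s)$, we get

$$\mathbb E\big(\mathfrak a-(1+p)t\big)_+\le\mathbb E\big[(1-\partial_iS_i)_+\mathbf 1\{S_i\le t\}\big]\le\sqrt{2\eta_i\mathbb E\mathfrak a}\le pt .$$

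Hence $\mathbb E((1+p)t-\mathfrak a)_+\le4pt$. Markov's inequality now gives three facts about the line.

- Outside probability $8p$, we have $\mathfrak a>t/2$. The interval $[0,t/3]$ has mass less than $t/2$, so $S_i(t/3)\le t$ and $|u_i(t/3)|\le t$.
- Outside probability $2p$, we have $\Pr(G_i\le Q\mid Z_{-i})\ge1/2$. Then $\varphi\ge p/4$ on $[t/3,\log(2/p)]$.
- Outside probability $p$, we have $\int\varphi\,|du_i|\le Cpt$. Indeed, its expectation is at most $C(\sqrt{\eta_i}+\eta_i)$.

On a line with all three properties, $|u_i|\le Ct$ throughout $[t/3,\log(2/p)]$. The variable $Z_i$ lies outside this interval with probability at most $3p$. This proves (8).

**Step 4: the bootstrap.** Take any law $P'$ of $(x,Z_I)$ with $\mathrm{KL}(P'\|\tilde\pi\mathsf K)=k<\infty$, and let $\rho$ be its $x$-marginal. We bound its squared mean shift in three parts.

First, the squared mean shift of $x/T$ is at most $2k$, by strong log-concavity.

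Second, under $\mathsf K$ and given $x$, the variables $\theta_i/R_i$ are independent, and

$$\mathbb Ee^{\theta_i^2/(4MR_i^2)}\le\mathbb Ee^{\theta_i/2}\le2 .$$

They are therefore sub-Gaussian with variance proxy $CM$. So the squared mean shift between $P'$ and $\rho\mathsf K$ is at most $CMk$.

Third, the quantiles in (8) are at most $b_i$, so $Q^2/R_i^2\le MH_i(Q)$. Calibration, (7), (8) and Lemma 8 give

$$\sum_I\frac{(\mathbb Eu_i)^2}{R_i^2}\le C_pC_0M(k+F)+28p\sum_I\frac{\mathbb Eu_i^2}{R_i^2}\le(C_pC_0M+C_1pA)(k+F).$$

The constant $C_1$ depends only on the external theorem. Hence $A\le C_p'C_0M+2C_1pA$. Choosing $p\le1/(4C_1)$ gives $A\le CM$. By Lemma 8,

$$W_2^2(\rho\mathsf K,\tilde\pi\mathsf K)\le CM(k(\rho)+F)\quad\text{for $\rho$ supported in }\Omega.\tag{9}$$

Replace the truncated noises by exponentials, and $\tilde\pi$ by $\pi$. This changes the variables with probability at most $Cne^{-cM}$. The costs of these changes have second moments polynomial in $n$ and $d$, so their expectations are $O(1)$. Thus (9) also holds for the $(x,Z_I)$-lifts of $\rho$ and $\pi$.

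**Step 5: large values.** For general $\rho$, let $N_i=\lfloor G_i(x)/b_i\rfloor$. Let $\mathsf h$ be the Shannon entropy of the vector $N$, and let $\rho_N$ be $\rho$ conditioned on $N$. Then $\mathbb Ek(\rho_N)=k(\rho)+\mathsf h$. Comparison with independent geometric variables of ratio $1/(2n)$ gives

$$\mathsf h\le1+\log(2n)\,\mathbb E\sum N_i .$$

Since $Q_i(\rho_N)\ge b_iN_i$, calibration gives $\mathbb E\sum b_iN_i\le C_0(k(\rho)+\mathsf h)+F$. As $b_i\ge M\ge2C_0\log(2n)$, we conclude that

$$\mathsf h+\mathbb E\sum_ib_iN_i\le C(k(\rho)+F).\tag{10}$$

Given $N$, couple $x\sim\rho_N$ to $x'\sim\pi$ by (9), with $I=\{i\notin B:N_i=0\}$. For $i\notin I$, use the same fresh exponential on both sides. By (6), such an index has expected cost at most

$$b_i(N_i+1)+C(1+Q_i(\pi)).$$

These costs sum to at most $C\sum b_iN_i+CMF$. Averaging over $N$ and using (10) finishes the proof. ∎

### C. Proofs of the convergence properties

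*Proof of Lemma 6.* Let $P_t^q$ be the law of $q$ at time $t$, and put $\bar P=\int w(t)P_t^q\,dt$. Let $\mathcal E_t$ be the mean relative entropy of $v_t$ given $q_t$, with respect to the standard Gaussian. Set

$$\bar k=\mathrm{KL}(\bar P\|\Pi^q),\qquad\bar{\mathcal E}=\int w(t)\mathcal E_t\,dt .$$

By data processing, the chain rule, convexity and Lemma 4,

$$k(\rho^+)\le\bar k,\qquad\mathcal E_t\le K,\qquad\bar{\mathcal E}\le K-\bar k.\tag{11}$$

**Step 1: a comparison law.** Fix $\rho'$ with $k(\rho')<\infty$. By Lemma 5, couple the lifts $(x,Z)$ of $\rho$ and $(x',Z')$ of $\rho'$ at cost

$$\mathcal W\le C\ell(k(\rho)+k(\rho')+F).$$

Let $\zeta$ be independent of them, with independent coordinates of density proportional to $e^{-h}$. Then $(x,(Z-\zeta)/r)$ has law $P_0^q$.

Put $\Delta_i=(Z_i-Z_i')\mathbf 1\{|Z_i-Z_i'|>R_i^2\}$, and let $\nu$ be the law of $(x',(Z'+\Delta-\zeta)/r)$. Its $x$-marginal is $\rho'$. Since $h$ is $\delta$-Lipschitz, shifting $\zeta$ by $\Delta$ costs at most $\delta\|\Delta\|_1$ in relative entropy. Therefore

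$$\mathrm{KL}(\nu\|\Pi^q)\le k(\rho')+\delta\mathcal W,\qquad W_2^2(P_0^q,\nu)\le T^2\mathcal W.\tag{12}$$

The curve $P_t^q$ has velocity field $\mathbb E[v\mid q]$, of squared norm at most $2\mathcal E_t$. The Benamou–Brenier formula gives $W_2^2(P_t^q,P_0^q)\le2t\int_0^t\mathcal E_s\,ds$. Averaging with $\int_s^{\bar T}w\le\bar Tw(s)/3$, we obtain

$$W_2^2(\bar P,\nu)/\bar T^2\le\tfrac43\bar{\mathcal E}+2\delta^4\mathcal W.\tag{13}$$

**Step 2: testing against the optimal map.** Let $S$ be the optimal map from $\bar P$ to $\nu$, and put $u(q)=q-S(q)$. Expectations below are at time $\tau$.

Suppose first that $S$ is smooth, with $\nabla S$ bounded and uniformly positive. Since

$$U=\text{const}+\langle\nabla V(\hat x),x\rangle+\langle r,z\rangle+\sum_i(e_i+\psi(e_i)),$$

the generator maps $\langle v,u(q)\rangle$ to

$$v^\top(I-\nabla S)v-\langle\nabla U,u\rangle-\sum_i\beta_i\langle\nabla e_i,u\rangle .$$

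For a standard Gaussian $v$, the exponential of $\frac12[v^\top(I-\nabla S)v+\log\det\nabla S]$ has mean $1$. By the entropy inequality, the bracket has actual expectation at most $2\bar{\mathcal E}$.

Integrate Dynkin's formula against $w$. There are no boundary terms, because $w(\bar T)=0$ and $v_0$ is centered and independent of $q_0$. We have $|\mathbb E\langle v_t,u(q_t)\rangle|\le\sqrt{2K}\|u\|_{L^2(P_t^q)}$ and $\int w'^2/w=12/\bar T^2$. Hence

$$\mathbb E\Big[\langle\nabla U,u\rangle+\sum_i\beta_i\langle\nabla e_i,u\rangle+\log\det\nabla S\Big]\le2\bar{\mathcal E}+5\sqrt K\,\frac{\|u\|_{L^2(\bar P)}}{\bar T}.\tag{14}$$

This derivation used only that $S$ is the gradient of a convex function, with the stated regularity. For the true map, replace its potential by its infimal convolution with $j|\cdot|$, mollify, and add $\iota|q|^2/2$. Remove the mollifier, let $j\to\infty$, and then let $\iota\to0$.

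The gradients converge in $L^2(\bar P)$ and the Hessians converge almost everywhere. For fixed $\iota$, Fatou's lemma applies to the log-determinant, and $\det(\nabla S+\iota I)\ge\det\nabla S$. So (14) holds for the true map.

**Step 3: convexity absorbs the friction.** Let stars denote values at $S(q)$. Put $D_i=D_i(x^*,x)$ and

$$\Psi_i=\psi(e_i^*)-\psi(e_i)-\psi'(e_i)(e_i^*-e_i)\ge0 .$$

Direct computation gives

$$\langle\nabla e_i,u\rangle=D_i+e_i-e_i^*,\qquad\langle\nabla U,u\rangle=U-U^*+\sum_i\big[(1+\psi'(e_i))D_i+\Psi_i\big].$$

Change of variables gives $\mathbb E[U-U^*+\log\det\nabla S]=\bar k-\mathrm{KL}(\nu\|\Pi^q)$. So the left side of (14) is at least

$$\bar k-\mathrm{KL}(\nu\|\Pi^q)+\mathbb E\sum_i\big[\tfrac12D_i+\Psi_i+\beta_i(e_i-e_i^*)\big].$$

Let $\chi_i=(e_i-e_i^*)\mathbf 1\{|e_i|,|e_i^*|\le t_0\}$. By (3), $\Psi_i\ge\delta^4\chi_i^2/4$. Apply Lemma 4 to $-\delta\chi$ and integrate against $-w'(t)\,dt$:

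$$-\mathbb E\sum_i\beta_i\chi_i\le2\delta^5\,\mathbb E\sum_i\chi_i^2+\frac{3K}{\delta\bar T}\le\mathbb E\sum_i\Psi_i+3\delta K .$$

By (4) and $|\beta_i|\le3\delta^2$, the rest of $\mathbb E\sum\beta_i(e_i-e_i^*)$ has absolute value at most $C\delta(\bar k+\mathrm{KL}(\nu\|\Pi^q)+1)$.

Combine these bounds with (11)–(14) and $5\sqrt K\,s\le K/4+25s^2$. The result is

$$\bar k+\tfrac12\mathbb E\sum_iD_i\le2k(\rho')+36(K-\bar k)+\tfrac14K+C\delta(K+1+\mathcal W).$$

For small $c_*$, this implies

$$37\bar k+\tfrac12\mathbb E\sum_iD_i\le3k(\rho')+\tfrac{73}2k(\rho)+\eta F .$$

Taking $\rho'=\pi$ proves the first assertion. Dropping $\bar k$ proves the second. ∎

*Proof of Lemma 7.* Fix $\rho'$ and take the coupling of Lemma 6. Put $\mathcal D=\mathbb E\sum D_i$, so that $\mathbb E|x^*-x|^2\le2T^2\mathcal D$. We have

$$G_i(x^*)\le G_i(x)+\sqrt{2G_i(x)}\,|x^*-x|+D_i .$$

Use the hypothesis on $\hat G_i$, and Markov's inequality twice at level $p/3$. With the new values $R_i^2=T^2+d\hat G_i+dT\hat G_i^{1/2}$, we get

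$$Q_i(\rho')\le\vartheta R_i^2+3\mathbb ED_i/p,\qquad\vartheta=\big(1+\sqrt{12\mathcal D/p}\big)/d .$$

So either $Q_i\le6\mathbb ED_i/p$, or $H_i(Q_i)\le\min\{1,2\vartheta\}Q_i$. By (2),

$$\sum_iH_i(Q_i(\rho'))\le\frac{6\mathcal D+10\vartheta d+5k(\rho')}p\le C_0\big(k(\rho')+1+k(\rho)+\eta F\big).$$

The constant $C_0$ depends only on $p$. ∎

*Proof of Theorem 1.* A Gaussian computation gives $k(\rho_0)\le V(\hat x)+\frac d2\log(nT^2)\le Cd\ell$. The cap ensures $r_i\le e^{4\ell}/\delta$. By Lemma 4, every starting law in the algorithm has $k\le Cd\ell$, whatever weights are drawn.

**Learning.** For any law, the maximum of $J$ independent samples is below the $(1-p/3)$-quantile with probability at most $(1-p/3)^J$. By (2) and Markov's inequality, the cap is active at some stage with probability at most $\varepsilon/10$. So with probability at least $1-\varepsilon/4$, Lemma 7 applies at every stage. Condition on such a sequence of weights.

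By (2), the initial weights are $F_0$-calibrated with $F_0=5d/p$. Put $k_j=k(\rho_j)$ and $c=1/148$. Then

$$k_{j+1}\le(1-2c)k_j+\eta F_j,\qquad F_{j+1}=C_0(1+k_j+\eta F_j).$$

For small $\eta$, the quantity $E_j=k_j+cF_j/C_0$ satisfies $E_{j+1}\le(1-c)E_j+c$. Hence $E_J\le2$ and $F_J\le296C_0$.

**High accuracy.** Let $\mathsf B$ be $J$ rounds with the final weights. By Lemma 6, $\mathsf B$ sends every law with $k\le Ce^{3\ell}$ to one with $k\le1/8$. By Pinsker's inequality, that law is within $1/4$ of $\pi$.

Suppose the current law $\rho$ has $t=\mathrm{TV}(\rho,\pi)\ge\varepsilon/4$. Write its Jordan decomposition as $\rho-\pi=t(\rho_+-\rho_-)$. Since $\rho_+\le\rho/t$ and $\rho_-\le\pi/t$, both laws have all moments and $k\le Ce^{3\ell}$. Thus $\mathrm{TV}(\rho\mathsf B,\pi\mathsf B)\le t/2$.

Lemma 4 also gives $\mathrm{TV}(\pi\mathsf B,\pi)\le\varepsilon/100$. So each block replaces $t$ by at most $\max\{t/2,\varepsilon/4\}+\varepsilon/100$. After $J$ blocks, $t\le\varepsilon/2$. Adding the failure probability proves the accuracy claim.

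**Cost.** By [11], finding $\hat x$ costs $\tilde O(n+\sqrt{n\kappa})$. There are $O(\ell^3)$ rounds. By (2), $\mathbb E\sum\hat G_i=\tilde O(d)$. Hölder's inequality gives

$$T\,\mathbb E\sum_ir_i=\tilde O\big(nT+d\sqrt n+\sqrt T(nd)^{3/4}\big).$$

Lemma 4 adds $\tilde O(T\sqrt{nd})$ per round. Substituting $T\le\sqrt{1+\kappa/n}$ gives the stated bound. ∎

*Proof of Corollary 3.* Run the proximal sampler with step $1/(2\sigma)$. It alternates $y\sim N(x,I/(2\sigma))$ with a draw of $x$ from the density proportional to $e^{-f(x)-\sigma|x-y|^2}$. Each step multiplies the relative entropy by at most $(1+\alpha/(2\sigma))^{-2}$ [24]. So $\tilde O(\sigma/\alpha)$ steps suffice.

Each conditional law satisfies Assumption 1 with condition number $3L/\sigma$. Sample it by Theorem 1, dividing the error budget among the steps.

The initial gap of a subproblem is at most $|\nabla f(y)|^2/(2\sigma)$. Along the exact chain, Talagrand's inequality gives

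$$\mathbb E|\nabla f(y)|^2\le C(Ld+L^2k_0/\alpha+L^2d/\sigma).$$

By Markov's inequality, we may abort when a gap exceeds a polynomial threshold, at total error $\varepsilon/4$. ∎

### D. Proof of the lower bound

*Proof of Theorem 2.* For $\Omega(n)$, take $f_i=|x|^2/2$ and add $\pm10nx_1$, with a random sign, to one random component. A sampler must find that component with constant probability.

Now let $\kappa\ge21n$ and $K=\lfloor\sqrt{\kappa/(21n)}\rfloor$, so that $K\le d/2\le n/2$. We adapt the hidden chain of [12]. Draw uniformly random orthonormal vectors $u_1,\dots,u_K$ and distinct indices $i_1,\dots,i_K$. With the convention $\langle u_0,x\rangle=1$, put

$$h_j(x)=\Big(\langle u_{j-1},x\rangle-\langle u_j,x\rangle-\frac1{4K}\Big)_+^2,\qquad B(x)=16\big(|x|-\sqrt K\big)_+^2 .$$

Let $\mathrm{env}\,\phi(x)=\min_y\{\phi(y)+|x-y|^2/2\}$. Set $g_{i_j}=\mathrm{env}\max\{B,h_j\}$, and $g_i=\mathrm{env}\,B$ for all other $i$. Define

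$$V_0=\sum_ig_i+\frac{|x|^2}{40K^2},\qquad f_i=400Kd\Big(ng_i+\frac{|x|^2}{40K^2}\Big).$$

The condition number is at most $20nK^2+1\le\kappa$.

**Location of the mass.** Let $A=\{|x|<2\sqrt K,\ \langle u_K,x\rangle>1/4\}$. We have $V_0(\sum u_j)=1/(40K)$. Since $g_{i_j}\ge h_j/5$, Cauchy–Schwarz gives $V_0\ge1/(20K)$ outside $A$. Also $\mathbb E_\pi(f-\min f)\le d$ by convexity and integration by parts. Hence $\pi(A)\ge0.9$.

**A surrogate oracle.** The surrogate has a level $j$, initially $0$, which increases when $i_{j+1}$ is queried. It answers truthfully for the indices reached so far, including the one just reached. For all other indices it answers with $\mathrm{env}\,B$.

Allow $nK/100$ queries. Given the past, $i_{j+1}$ is uniform among at least $n/2$ indices. So a level ends within $n/50$ queries with conditional probability at most $1/25$. Reaching level $K$ requires at least $K/2$ such levels, which has probability at most $2/25$.

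Consider a query at $x$, and let $\bar x$ be the minimizer defining $\mathrm{env}\,B(x)$. The surrogate can differ from the true oracle only if $h_l(\bar x)>B(\bar x)$ for some $l\ge j+2$. This forces

$$|\bar x|<2\sqrt K\quad\text{and}\quad\langle u_{l-1}-u_l,\bar x\rangle>\frac1{4K}.$$

In the surrogate run, these two vectors are conditionally uniform in the orthogonal complement of $u_1,\dots,u_j$. So the event has probability at most $2e^{-cd/K^3}$. The same bound applies to producing an output in $A$ before level $K$. For $d\ge CK^3\log n$, these probabilities sum to at most $0.1$.

An algorithm with at most $nK/1000$ expected queries exceeds the allowance with probability at most $0.1$. Its output therefore lies in $A$ with probability at most $0.28$. Total variation error $1/4$ would require probability at least $0.65$. Hence $\Omega(nK)=\Omega(\sqrt{n\kappa})$ queries are necessary. ∎
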